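# Dropping Cutting Planes in Proximal Methods for Nondifferentiable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal quasi-Newton and proximal bundle methods approximate the proximal point of a convex function on $\Re^n$ by a cutting-plane procedure. We show that the rule for discarding cuts decides whether the worst-case cost of this procedure, in fixed dimension $n\ge4$, is polynomial or exponential in the number of correct digits. First we give a rule, based on the multipliers of the subproblems, that stores $O(n^3\log 2n)$ cuts and reaches accuracy $\epsilon$ on every Lipschitz convex function in $O(\log^{n+1}(1/\epsilon))$ iterations for fixed $n$. Then we consider the customary rules, which retain the cuts with positive multipliers and discard those that have been inactive for a fixed number of iterations. Each such rule needs, in the worst case, at least of the order of $\epsilon^{-(1-(2/3)^k)}$ iterations in dimension $3k+1$. This exponent tends to that of the classical bound $O(1/\epsilon)$. The same separation holds for the complete proximal bundle method on Lipschitz convex functions with quadratic growth.

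**Key words.** nondifferentiable convex optimization, proximal point, cutting-plane method, bundle method, subgradient selection, complexity.

**AMS subject classifications.** 65K05, 90C25, 90C60

**Abbreviated title.** Dropping cutting planes

## 1 Introduction

We are concerned with the problem

$$\min\{f(x)\mid x\in\Re^n\},\tag{1.1}$$

where the convex function $f:\Re^n\to\Re$ is given by an oracle that returns its value and one subgradient. Proximal quasi-Newton methods [3, 4, 17] work with the Moreau-Yosida regularization

$$F(x):=\min\{f(y)+\tfrac12\mu\|y-x\|^2\mid y\in\Re^n\},\tag{1.2}$$

where $\mu>0$ and the norm is Euclidean. Their rates of convergence are measured in major iterations, and each major iteration has to solve (1.2) approximately.

The usual tool for this is a proximal form [9] of Kelley's cutting-plane method [10]. Starting from $y_0=x$, it computes

$$y_j:=\arg\min_y\ f_j(y)+\tfrac12\mu\|y-x\|^2,\qquad j=1,2,\ldots,\tag{1.3}$$

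where

$$f_j:=\max_{i\in J_j}\ell_i,\qquad \ell_i(y):=f(y_i)+g_i^T(y-y_i),\qquad g_i\in\partial f(y_i).\tag{1.4}$$

The functions $\ell_i$ are the *cuts*, and $J_j\subset\{0,\ldots,j-1\}$ is the *bundle*. Given $\rho>0$ and $\sigma\in(0,1)$, Chen and Fukushima [4] stop the procedure as soon as

$$f(x)-f_j(y_j)<\rho\tag{1.5}$$

or

$$f(y_j)\le f(x)-\sigma(f(x)-f_j(y_j)).\tag{1.6}$$

In the first case their algorithm ends. Otherwise $y_j$ serves as an approximate proximal point. If $y_j$ simply becomes the next $x$, one obtains the proximal bundle method.

All cuts are kept in [4], with the remark that the manner of dropping them is immaterial to the theory. This is true of results that count major iterations. Convergence is preserved if only the cuts with positive multipliers and the newest cut are kept, at most $n+2$ in all. This rule is called subgradient selection [12]; see also [5].

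The known general complexity bounds do not distinguish between the two extremes either. In both cases the model error $f(y_j)-f_j(y_j)$ falls below $\epsilon$ within $O(1/\epsilon)$ iterations. Estimates of this kind underlie the work of Kiwiel [13], the $O(\epsilon^{-1}\log(1/\epsilon))$ bound of Du and Ruszczyński [8] for strongly convex functions, and the $O(1/\epsilon)$ bound of Díaz and Grimmer [7] under quadratic growth. Linear rates are known under additional structure. Lacoste-Julien and Jaggi [15] and Zhou, Gupta and Udell [20] treat polyhedral problems, the former in the dual form of a conditional gradient method (see [2] for this duality). Lin and Zhang [16] treat piecewise smooth functions. The constants in these results depend on that structure. For general convex functions we are thus left with the question: does dropping inactive cuts change the complexity of the procedure, and if so, which cuts should be kept?

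We show that it does, and we give a safe rule. Let $L$ be a Lipschitz constant of $f$, and let $C$ denote absolute constants. The rule protects $O(n^3\log2n)$ cuts, which it selects by comparing multipliers. If these cuts are kept, and in particular if all cuts are kept, the model error falls to $\epsilon\le L^2/\mu$ within

$$\Big(Cn^3\log\frac{8L^2}{\mu\epsilon}\Big)^{n+1}$$

iterations (Theorem 2.1). No smoothness, polyhedrality or growth condition is needed. Under quadratic growth, the proximal bundle method then makes $O(\log^{n+2}(1/\rho))$ oracle calls in total for fixed $n$ (Theorem 2.2).

Suppose instead that the cuts with positive multipliers are kept, but no cut survives $M$ consecutive iterations of inactivity, where $M$ is any fixed number. For $n\ge3k+1$ and small $\rho$ we construct a function, with quadratic growth, on which one major iteration takes at least

$$c\,\Big(\frac{L^2}{\mu\rho}\Big)^{1-(2/3)^k}$$

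oracle calls, where $c>0$ depends only on $k$ and $M$ (Theorem 3.1). The function depends on $\rho$ and $M$. It is differentiable at the trial points in question, so the result does not rely on an unfavorable choice of subgradients.

## 2 Algorithm and polylogarithmic complexity

In this section we state the rule and bound the number of iterations. Fix $x$ and $\mu$, and for $j\ge1$ put

$$m_j:=f_j(y_j)+\tfrac12\mu\|y_j-x\|^2,\qquad e_j:=f(y_j)-f_j(y_j).$$

Then $m_j\le F(x)\le m_j+e_j$, so $y_j$ solves (1.2) to within $e_j$.

By the optimality condition for (1.3) and Carathéodory's theorem, there are a set $A_j\subset J_j$ with $|A_j|\le n+1$ and multipliers $\lambda_i^j>0$, $i\in A_j$, such that

$$\sum_{i\in A_j}\lambda_i^j=1,\qquad \sum_{i\in A_j}\lambda^j_ig_i=\mu(x-y_j),\qquad \ell_i(y_j)=f_j(y_j)\quad(i\in A_j).\tag{2.1}$$

A rule for choosing the bundles is called *admissible* if $J_1=\{0\}$ and

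$$A_j\cup\{j\}\subset J_{j+1}\subset J_j\cup\{j\}.\tag{2.2}$$

Our analysis rests on the numbers

$$V(u,i):=\ell_i(y_u)-f_u(y_u),\qquad u\ge1,\ i\ge0.$$

They satisfy

$$V(u,i)\le e_u=V(u,u),\qquad V(u,i)\le0\quad\text{for } i\in J_u.\tag{2.3}$$

Since $V(u,i)$ is the inner product of $(y_u,1,f_u(y_u))$ and $(g_i,\ell_i(0),-1)$, the matrix $V$ has rank at most $n+2$.

**Proposition 2.1** *Suppose that the rule is admissible and $\|g_i\|\le L$ for all $i$. Let $E:=4L^2/\mu$. Then for all $t,u\ge1$,*

$$\sum_{i\in A_t}\lambda^t_iV(u,i)\ge m_t-m_u,\tag{2.4}$$

$$e_t\le E,\qquad m_{t+1}-m_t\ge \frac{e_t^2}{2E}.\tag{2.5}$$

*Moreover, $t\in A_{t+1}$ whenever $e_t>0$.*

**Proof:** Let $\bar\ell_t:=\sum_i\lambda_i^t\ell_i$. By (2.1),

$$\bar\ell_t(y)+\tfrac12\mu\|y-x\|^2=m_t+\tfrac12\mu\|y-y_t\|^2\quad\text{for all }y.\tag{2.6}$$

Taking $y=y_u$ gives (2.4).

By (2.1), all trial points lie within $L/\mu$ of $x$. Hence for $i\in A_t$,

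$$e_t=f(y_t)-\ell_i(y_t)\le(g_t-g_i)^T(y_t-y_i)\le E.$$

For $\theta\in[0,1]$, (2.2) gives $f_{t+1}\ge\bar\ell_t+\theta(\ell_t-\bar\ell_t)$. Together with (2.6) this yields

$$m_{t+1}\ge m_t+\min_d\{\tfrac12\mu\|d\|^2+\theta(e_t-2L\|d\|)\}=m_t+\theta e_t-\tfrac12\theta^2E.$$

The choice $\theta=e_t/E$ proves (2.5).

Finally, if $t\notin A_{t+1}$, then $A_{t+1}\subset J_t$. Then (2.3) and (2.4) give $m_{t+1}\le m_t$, and so $e_t=0$. ∎

The rule assigns each iteration a *level* between $1$ and $n+1$. An iteration has level 1 if its largest multiplier belongs to a cut generated since the last iteration of level 1. Failing this, the same test is repeated among those recent cuts to decide on level 2, and so on. A short history is stored for each level, so that iterations of deeper levels cannot erase it.

Let $q$ be the least positive integer with

$$2^q>(1+2qn^2)^{n+2}.\tag{2.7}$$

Then $q\le Cn\log2n$.

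**Algorithm 2.1** *Choose $x\in\Re^n$, $\mu>0$ and $\epsilon>0$. Call the oracle at $y_0:=x$. Let $J_1:=\{0\}$, $r_0=r_1=\cdots=r_{n+1}:=0$ and $j:=1$. Let $\mathcal L_1,\ldots,\mathcal L_{n+1}$ be empty lists.*

1. Compute $y_j$, $A_j$ and $\lambda^j$ from (1.3) and (2.1). Call the oracle at $y_j$. If $e_j\le\epsilon$, stop.

2. For $l=1,\ldots,n+1$, let $i(l)$ maximize $\lambda_i^j$ over $\{i\in A_j\mid i\ge r_{l-1}\}$. Let $l$ be the smallest index with $i(l)\ge r_l$. Call $l$ the *level* and $i(l)$ the *leader* of iteration $j$.

3. Append $A_j$ to $\mathcal L_l$ and retain only the last $q$ entries of this list. Empty the lists $\mathcal L_{l+1},\ldots,\mathcal L_{n+1}$. Set $r_l=\cdots=r_{n+1}:=j$.

4. Choose any $J_{j+1}\subset J_j\cup\{j\}$ that contains $j$ and all the sets in the lists. Increase $j$ by one and go to step 1.

The pure procedure of [4, 9] corresponds to the largest choice in step 4.

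**Proposition 2.2** *Algorithm 2.1 is well defined and its rule is admissible. With the smallest choice in step 4, $|J_j|\le(n+1)^2q+1$ for all $j$.*

**Proof:** We argue by induction on $j$. When step 2 is reached, all $r_l$ are at most $j-1$. Also $j-1\in A_j$, trivially for $j=1$ and by Proposition 2.1 for $j>1$. So each $i(l)$ exists.

If $i(l)<r_l$ for every $l$, then $A_j$ meets each of the $n+1$ disjoint intervals $[r_{l-1},r_l)$. It also contains $j-1\ge r_{n+1}$, which contradicts $|A_j|\le n+1$. Thus the level exists.

Each listed set was in the bundle when it was stored and has been kept since, so step 4 can be executed. The lists include $A_j$, which gives (2.2). They hold at most $(n+1)q$ sets, each with at most $n+1$ elements. ∎

The next lemma says that a matrix of low rank cannot be close to a large triangular matrix with unit diagonal and bounded entries. Its proof is the determinant argument used to bound the eluder dimension of linear functions [18].

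**Lemma 2.1** *Let $X$ be a $q\times q$ matrix of rank at most $n+2$. Suppose that its diagonal entries equal $1$ and its entries above the diagonal have absolute value at most $n$. Then some entry below the diagonal has absolute value greater than $(2q)^{-1/2}$.*

**Proof:** Suppose not. On the row space of $X$, define the positive definite quadratic forms

$$Q_k(v):=\frac{\|v\|^2}{2qn^2}+\sum_{i<k}v_i^2,\qquad k=1,\ldots,q+1.$$

If $v$ is the $k$th row of $X$, then $Q_k(v)\le1$, so $Q_{k+1}(v)=Q_k(v)+1\ge2Q_k(v)$. Since $Q_{k+1}\ge Q_k$ everywhere, it follows that $\det Q_{k+1}\ge2\det Q_k$. But $Q_{q+1}=(1+2qn^2)Q_1$. Hence $2^q\le(1+2qn^2)^{n+2}$, contrary to (2.7). ∎

A *run* of level $l$ is a sequence of successive iterations of level $l$ that are separated only by iterations of level greater than $l$.

**Lemma 2.2** *Suppose that $\|g_i\|\le L$ for all $i$ and $\epsilon\le L^2/\mu$. Then every run has at most $1+2P\log_2(2E/\epsilon)$ members, where $P:=q\lceil4(n+1)\sqrt{2q}\,\rceil$.*

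**Proof:** Let $t_1<\cdots<t_R$ be a run. Let $i_k$ be the leader of iteration $t_k$ and $w_k$ its multiplier at that iteration. By steps 2 and 3, we have $t_{k-1}\le i_k<t_k$ for $k\ge2$. Also, every $i\in A_{t_k}$ with $i\ge t_1$ has $\lambda_i^{t_k}\le w_k$.

We first estimate the column $V(\cdot,i_k)$. Let $t_1\le u\le t_k$. Any $i\in A_{t_k}$ with $i<u$ belongs to $J_u$, because a discarded index never returns. Therefore (2.3) and (2.4) give

$$0\le m_{t_k}-m_u\le w_kV(u,i_k)+nw_ke_u.$$

Consequently

$$|V(u,i_k)|\le ne_u,\qquad w_k\ge\frac{m_{t_k}-m_u}{(n+1)e_u}\qquad(t_1\le u\le t_k).\tag{2.8}$$

Next let $t_k\le u<t_{k'}$, where $k<k'<k+q$. Then $A_{t_k}\subset J_u$ by steps 3 and 4. All terms of the sum in (2.4), with $t=t_k$, are then nonpositive. Hence

$$|V(u,i_k)|\le\frac{m_u-m_{t_k}}{w_k}.\tag{2.9}$$

Now let $1\le b\le R-q$, and consider the matrix whose entry in row $k'$ and column $k$ is

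$$V(i_{k'},i_k)/e_{i_{k'}},\qquad b<k,k'\le b+q.$$

By (2.3) and (2.8), it satisfies the assumptions of Lemma 2.1. That lemma and (2.9) give indices $b<k<k'\le b+q$ such that

$$m_{t_{b+q}}-m_{t_b}\ge\frac{w_k\,e_{i_{k'}}}{\sqrt{2q}}.\tag{2.10}$$

For $k\ge2$, define

$$\eta_k:=\min_{t_1\le u<t_k}e_u,\qquad\omega_k:=\max_{t_1\le u<t_k}\frac{m_{t_k}-m_u}{e_u}.$$

The sequence $\{\eta_k\}$ is nonincreasing and $\{\omega_k\}$ is nondecreasing. By (2.3)–(2.5) and (2.8),

$$\epsilon\le\eta_k\le E,\qquad\frac{\epsilon}{2E}\le\omega_k\le1,\qquad w_k\ge\frac{\omega_k}{n+1}.\tag{2.11}$$

We claim that

$$\omega_{a+P}/\eta_{a+P}\ge2\omega_a/\eta_a\qquad(2\le a\le R-P).$$

This is clear if $\eta_{a+P}\le\eta_a/2$. Otherwise, apply (2.10) with $b=a,a+q,\ldots,a+P-q$ and add the results to get

$$m_{t_{a+P}}-m_{t_a}\ge\frac Pq\cdot\frac{\omega_a\eta_a}{2(n+1)\sqrt{2q}}\ge2\omega_a\eta_a.$$

Using the index $u$ that attains $\eta_a$ in the definition of $\omega_{a+P}$, we obtain $\omega_{a+P}\ge2\omega_a$. This proves the claim.

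By (2.11), the ratio $\omega_k/\eta_k$ can double at most $\log_2(2E^2/\epsilon^2)$ times. Hence $R\le1+P(1+\log_2(2E^2/\epsilon^2))$, which is the stated bound. ∎

**Theorem 2.1** *Let $f$ be convex and $L$-Lipschitz, and let $0<\epsilon\le L^2/\mu$. Whatever choices are made in step 4, Algorithm 2.1 stops after at most*

$$\mathcal N(\epsilon):=\Big(Cn^3\log\frac{8L^2}{\mu\epsilon}\Big)^{n+1}$$

*iterations, where $C$ is an absolute constant.*

**Proof:** Let $R$ be the bound in Lemma 2.2. At any time, let $d_l$ be the number of iterations of level $l$ since the last iteration of a smaller level, or since the start if there is none. Then $0\le d_l\le R$.

An iteration of level $l$ increases $d_l$ and leaves $d_1,\ldots,d_{l-1}$ unchanged. So $(d_1,\ldots,d_{n+1})$ increases lexicographically from zero, and fewer than $(R+1)^{n+1}$ iterations reach step 2. Since $P\le Cn^3$, the result follows. ∎

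The bound depends on $\mu$ only through its logarithm. It therefore applies both to a major iteration and to problem (1.1) itself.

**Corollary 2.1** *Let $f$ be convex and $L$-Lipschitz.*

*(a) If $\rho\le L^2/\mu$ and the test in step 1 is replaced by (1.5)–(1.6), then Algorithm 2.1 stops within $\mathcal N((1-\sigma)\rho)$ iterations.*

*(b) Suppose that $f$ has a minimizer within distance $D$ of $x$. If $\epsilon\le LD$ and $\mu=\epsilon/D^2$, then Algorithm 2.1 finds a point with $f(y_j)\le\min f+3\epsilon/2$ within $(Cn^3\log(8L^2D^2/\epsilon^2))^{n+1}$ iterations.*

**Proof:** If (1.5) and (1.6) both fail, then

$$e_j>(1-\sigma)(f(x)-f_j(y_j))\ge(1-\sigma)\rho.$$

This gives (a). In (b), the last point satisfies $f(y_j)\le F(x)+\epsilon\le\min f+\frac12\mu D^2+\epsilon$. ∎

Part (a) bounds the cutting-plane step in every major iteration of the method of [4], whatever quasi-Newton matrices are used.

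Now consider the proximal bundle method. At $x_k$ it runs Algorithm 2.1 as in Corollary 2.1(a). It ends if (1.5) holds, and otherwise sets $x_{k+1}:=y_j$. We assume that the set $X^*$ of minimizers is nonempty and that, for some $\nu>0$,

$$f(y)-\min f\ge\tfrac12\nu\,\mathrm{dist}(y,X^*)^2\qquad\text{whenever }f(y)\le f(x_0).\tag{2.12}$$

**Theorem 2.2** *Let $f$ be convex and $L$-Lipschitz, let (2.12) hold, and let $\rho\le L^2/\mu$. Then the proximal bundle method ends at a point with $f(x_k)-\min f<(2+4\mu/\nu)\rho$ after at most*

$$C'\log^{n+2}\frac{8L^2}{\mu\rho}$$

*oracle calls, where $C'$ depends only on $n$, $\sigma$ and $\mu/\nu$.*

**Proof:** Let $\Delta_k:=f(x_k)-\min f$ and $\theta:=\nu/(2\mu+\nu)$. In (1.2), take $y=x_k+\theta(x^*-x_k)$, where $x^*$ is the minimizer nearest to $x_k$. Convexity and (2.12) give

$$f(x_k)-f_j(y_j)\ge f(x_k)-F(x_k)\ge\theta\Delta_k-\frac{\mu\theta^2}{\nu}\Delta_k\ge\tfrac12\theta\Delta_k.$$

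So (1.5) implies the stated accuracy. If the method does not end at $x_k$, then (1.6) holds and (1.5) fails, whence

$$\Delta_{k+1}\le(1-\tfrac12\sigma\theta)\Delta_k,\qquad\Delta_k\ge\sigma\rho.$$

Lipschitz continuity and (2.12) give $\Delta_0\le2L^2/\nu$. The number of major iterations is therefore at most $\log(8L^2/(\mu\rho))$ times a constant depending on $\sigma$ and $\mu/\nu$. Corollary 2.1(a) completes the proof. ∎

## 3 Lower bounds for rules based on inactivity

In this section we show that the preceding bounds fail for the customary rules.

Cut $i$ is *active* at iteration $u$ if $i\in J_u$ and $\ell_i(y_u)=f_u(y_u)$. An admissible rule has *patience* $M$ if every cut in $J_{j+1}\setminus\{j\}$ is active at one of the iterations $j-M+1,\ldots,j$. Subgradient selection has patience 1. A rule that limits the bundle to $M$ cuts by removing the oldest inactive cut, or the cut that has been inactive longest, has patience $M$.

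We first build examples for projecting the origin onto a polyhedron by adding the most violated constraint at each step. Let $\mathcal H$ be a finite set of affine functions on $\Re^d$, and let $\phi$ be their maximum. A *path* of length $N$ consists of $\mathcal H$, points $z_0=0,z_1,\ldots,z_N$, and subsets $S_0=\emptyset,S_1,\ldots,S_N$ of $\mathcal H$ with the following properties.

**(P1)** For $t<N$, the value $\phi(z_t)$ is positive and is attained by exactly one $a_t\in\mathcal H$, and $a_t\in S_{t+1}\subset S_t\cup\{a_t\}$. Moreover $\phi(z_N)=0$.

**(P2)** The functions in $S_t$ vanish at $z_t$ and have linearly independent gradients, and $z_t=-\sum_{a\in S_t}\lambda_a\nabla a$ with positive multipliers $\lambda_a$.

We call $S_t$ the *support* and $a_t$ the *entering function* at $z_t$. A path is an *$M$-chain* with *height* $G$ and *slope* $\Gamma$ if the following also hold.

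**(P3)** If $a\in S_t\setminus S_{t+1}$, then $a(z_u)<0$ for $t<u\le\min\{t+M,N\}$.

**(P4)** We have $\|z_N\|=1$, $\phi(2z_N)<0$, and $2\le\phi(z_t)\le G$ for $t<N$. The multipliers at each point sum to at most $1$, and $\|\nabla a\|\le\Gamma$ for all $a\in\mathcal H$.

Paths can be rescaled. For $r,\gamma>0$, replacing $z_t$ by $rz_t$ and $a(\cdot)$ by $\gamma a(\cdot/r)$ multiplies the gradients by $\gamma/r$ and the multipliers by $r^2/\gamma$.

Our basic path lies in $\Re^3$, whose points we write as $z=(p,s)$ with $p\in\Re^2$. Let $K$ be a large integer, $\delta:=1/K$ and $H\ge8$. Let $p_0,p_1,p_2$ be the vertices of an equilateral triangle centered at $0$, with $\|p_k\|^2=\delta/3$. Its barycentric coordinates are

$$b_k:=\tfrac13+2p_k^Tp/\delta.$$

Subscripts of $p_k$ and $b_k$ are read modulo 3. For $0\le k\le K$, put $s_k:=1+k\delta$ and $\zeta_k:=(p_k,s_k)$, and define

$$\begin{aligned}
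\alpha_k&:=\zeta_k^T(\zeta_k-z)=s_k(s_k-s)+\tfrac12\delta(1-b_k),\\
\beta_k&:=b_{k-1}+\tfrac14\delta\, b_{k+1},\\
\tau_k(s)&:=2/s_k-s/s_k^2.
\end{aligned}$$

Thus $\tau_k$ is the tangent to $1/s$ at $s_k$. The set $\mathcal H$ consists of the three *walls* $W_k:=-4H\beta_k/\delta$ and the functions

$$h_0:=3(\alpha_0-\delta\|\zeta_0\|^2),\qquad h_k:=c_k\alpha_k+d_k\beta_k\quad(1\le k\le K),\qquad h_{K+1}:=\tau_K(s),$$

where

$$c_k:=\frac1{s_ks_{k-1}^2},\qquad d_k:=\frac1{s_{k-1}}-c_k\delta(s_k+\tfrac12).$$

Expanding the definition gives

$$h_k=\tau_{k-1}(s)-d_k(1-\beta_k)-\tfrac12c_k\delta\, b_k\qquad(1\le k\le K).\tag{3.1}$$

The path winds around the triangle while $s$ rises by $\delta$ per side. The function $h_{k+1}$ pushes the point along the wall $W_k$ until it just crosses $W_{k+1}$. When $W_{k+1}$ enters, both $h_k$ and $W_k$ become inactive. With $\zeta_*:=(0,4)$, the points are visited in the order

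$$0,\ (1-\delta)\zeta_0,\ \xi_0,\ \zeta_1,\ \xi_1,\ \ldots,\ \xi_{K-1},\ \zeta_K,\ \zeta_*,$$

according to the following table.

| point | support | entering function |
|---|---|---|
| $0$ | $\emptyset$ | $h_0$ |
| $(1-\delta)\zeta_0$ | $h_0$ | $h_1$ |
| $\xi_0$ | $h_0,h_1$ | $W_1$ |
| $\zeta_k$, $1\le k\le K$ | $h_k,W_k$ | $h_{k+1}$ |
| $\xi_k$, $1\le k<K$ | $h_k,W_k,h_{k+1}$ | $W_{k+1}$ |
| $\zeta_*$ | $h_{K+1}$ | none |

**Lemma 3.1** *There is an absolute constant $K_0$ such that, for $K\ge K_0$ and $H\ge8$, the points $\xi_k$ can be chosen so that the table defines a path with the following properties.*

*(a) At all points but the last, $\frac12\le\phi\le8H$. At $\zeta_1,\ldots,\zeta_K$ we have $\phi\le1$. Also $\phi(2\zeta_*)<0$, the multipliers at each point sum to at most $16$, and all gradients have norm at most $CHK^{3/2}$.*

*(b) At each point, each wall either has value at most $-H$, or is in the support with multiplier at least $\delta/(8H)$, or is the entering function and has value at least $H$.*

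*(c) A function that leaves the support is negative at the next point.*

**Proof:** All $O$-terms below have absolute constants, and $\delta$ is taken sufficiently small. We shall use

$$d_k=\frac1{s_k}+O(\delta),\qquad\frac{d_k}{c_k}=s_k^2+O(\delta),\qquad\frac38\le\frac{s-1/2}{s^2}\le\frac12\quad(1\le s\le2).\tag{3.2}$$

Note that $W_k\le-H$ if and only if $\beta_k\ge\delta/4$. The gradient bound follows from $\|\nabla b_k\|^2=4/(3\delta)$.

*The points $\zeta_k$.* By (3.1), for $0\le k\le K$ and $1\le j\le K+1$,

$$h_j(\zeta_k)\le\tau_{j-1}(s_k)\le1/s_k,\tag{3.3}$$

with equality throughout if and only if $j=k+1$. Now let $k\ge1$. Then $h_0(\zeta_k)<0$. The values of $\beta_{k-1},\beta_k,\beta_{k+1}$ at $\zeta_k$ are $\delta/4,0,1$. So $h_{k+1}$ is the unique maximizer, with value in $[\frac12,1]$.

Both $h_k$ and $W_k$ vanish at $\zeta_k$, their gradients are independent, and

$$-\zeta_k=\nabla\alpha_k=\frac1{c_k}\nabla h_k+\frac{d_k\delta}{4Hc_k}\nabla W_k.$$

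Here $1/c_k\le8$, and by (3.2) the second multiplier lies between $\delta/(8H)$ and $\delta$. For $k<K$ we have $W_k(\zeta_{k+1})=-H$ and, again by (3.2),

$$h_k(\zeta_{k+1})=c_k\delta\big(\tfrac14s_k^2-(s_k-\tfrac12)+O(\delta)\big)<0.$$

This proves (c), except at the last point.

*The first two points.* By (3.1), for $1\le j\le K$,

$$h_j(0)=\Big(\frac43+\frac\delta{12}\Big)\frac1{s_{j-1}}+\Big(\frac23-\frac\delta{12}\Big)\frac\delta{s_{j-1}^2}+\Big(\frac16-\frac\delta{24}\Big)\delta c_j,$$

which decreases with $j$. Moreover $h_0(0)=3+O(\delta)$, $h_1(0)=\frac43+O(\delta)$ and $h_{K+1}(0)=1$. At both of the first two points all barycentric coordinates are at least $\delta/3$, so all walls are at most $-H$. Hence $h_0$ is the unique maximizer at $0$.

Among $h_1,\ldots,h_{K+1}$, the function $h_1$ is the unique maximizer at $0$ and, by (3.3), at $\zeta_0$. It is therefore the unique maximizer at $(1-\delta)\zeta_0$, with value $1+O(\delta)$. At that point $h_0$ vanishes and has multiplier $(1-\delta)/3$.

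*The point $\xi_0$.* Let $v$ be the orthogonal projection of $-\nabla h_1$ onto $\zeta_0^\perp$. Put

$$\xi_0:=(1-\delta)\zeta_0+\lambda v,\qquad\lambda:=h_1((1-\delta)\zeta_0)/\|v\|^2.$$

Then $h_0$ and $h_1$ vanish at $\xi_0$. We have $\nabla h_1=(2p_0/\delta+O(\delta^{1/2}),-1)$ and $v=-\nabla h_1+O(1)\zeta_0$. Hence $\|v\|^2=4/(3\delta)+O(1)$ and $\lambda=\frac34\delta+O(\delta^2)$. The gradients of $h_0$ and $h_1$ are thus independent, and their multipliers are $\frac13+O(\delta)$ and $\lambda$.

The $p$-component of $\xi_0$ is $-p_0/2+O(\delta^{3/2})$, so $(b_0,b_1,b_2)=(0,\frac12,\frac12)+O(\delta)$ there. From $h_0=0$ we get $s=1-\delta/2+O(\delta^2)$, and then $\alpha_1=\frac74\delta+O(\delta^2)$. From $h_1=0$ we get $\beta_1=-c_1\alpha_1/d_1$. Therefore

$$W_1(\xi_0)=(7+O(\delta))H.$$

The other two walls are at most $-H$.

*The points $\xi_k$, $1\le k<K$.* The line $\{h_k=W_k=0\}=\{\alpha_k=\beta_k=0\}$ passes through $\zeta_k$. It has a direction $v$ along which the increments of $b_{k-1},b_k,b_{k+1}$ and $s$ are

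$$-\frac\delta4,\qquad-1+\frac\delta4,\qquad1,\qquad\frac{\delta(1-\delta/4)}{2s_k}.$$

Thus $\zeta_k^Tv=0$, $\|v\|^2=O(\delta)$ and $\nabla h_{k+1}^Tv=-1/s_k+O(\delta)$. Since $h_{k+1}(\zeta_k)=1/s_k$, the function $h_{k+1}$ vanishes at a point $\xi_k:=\zeta_k+tv$ with $t=1+O(\delta)$.

At this point $\alpha_{k+1}=\delta(s_k-\frac12)+O(\delta^2)$. Using $h_{k+1}=0$ and (3.2), we find

$$W_{k+1}(\xi_k)=4H\Big(\frac{s_k-1/2}{s_k^2}+O(\delta)\Big)\in[H,8H].$$

The third wall is at most $-H$, because $\beta_{k-1}=1+O(\delta)$.

The vectors $\nabla\alpha_k,\nabla\beta_k,\nabla h_{k+1}$ form a basis, so we can write

$$-\xi_k=\kappa_1\nabla\alpha_k+\kappa_2\nabla\beta_k+\kappa_3\nabla h_{k+1}.$$

Taking the inner product with $v$ shows that $0<\kappa_3=O(\delta)$. The $s$-component then gives $\kappa_1=1+O(\delta)$. The $p$-component gives $\kappa_2\nabla\beta_k=O(\delta^{1/2})$, so $\kappa_2=O(\delta)$. The multipliers of $h_k,W_k,h_{k+1}$ are

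$$\frac{\kappa_1}{c_k},\qquad\Big(\frac{\kappa_1d_k}{c_k}-\kappa_2\Big)\frac\delta{4H},\qquad\kappa_3.$$

They are positive, the second is at least $\delta/(8H)$, and their sum is at most $8+O(\delta)$.

At every $\xi_k$, including $\xi_0$, we have $s\ge1-\delta$ and all $b_i\in[-O(\delta),1+O(\delta)]$. By (3.1) and the definitions of $h_0$ and $h_{K+1}$, all $h_j$ are at most $2$ there. So $W_{k+1}$ is the unique maximizer.

*The last point.* If $p=0$ and $s\ge4$, then $h_0,\ldots,h_K$ are negative and the walls are at most $-H$. The function $h_{K+1}=1-s/4$ vanishes at $\zeta_*$, with multiplier $16$, and is negative at $2\zeta_*$. ∎

We next attach a given chain to the walls, so that it is traversed afresh at each $\zeta_k$. Repeating a path in this way follows the idea of Klee and Minty [14] and of the deformed products of Amenta and Ziegler [1].

**Lemma 3.2** *Suppose that there is an $M$-chain in $\Re^d$ of length $N\ge M$, height $G$ and slope $\Gamma$. Then for every $K\ge K_0$ there is an $M$-chain in $\Re^{d+3}$ of length at least $KN$, height $128G$ and slope $CG\sqrt K(\Gamma+K)$.*

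**Proof:** Take the path of Lemma 3.1 with $H=4G$, and call it the outer path. Shrink the given chain by the factor $r=(\delta/(8H))^{1/2}$ without changing its values, and call the result the inner path. Denote its points by $u_0=0,\ldots,u_N$. Its multipliers sum to at most $\delta/(8H)$ at each point, and its gradients have norm at most $\Gamma/r$.

On $\Re^3\times\Re^d$, take the outer functions together with the *attached* functions

$$a(u)+\tfrac12W(z),$$

where $a$ is an inner function and $W$ is a wall. List the points as follows. Begin with $(0,0)$, $((1-\delta)\zeta_0,0)$ and $(\xi_0,0)$. For $k=1,\ldots,K$, continue with the stage

$$(\zeta_k,u_0),\ (\zeta_k,u_1),\ \ldots,\ (\zeta_k,u_N),$$

followed by $(\xi_k,u_N)$ if $k<K$. End with $(\zeta_*,0)$.

The support at each point contains the outer support. At $(\zeta_k,u_t)$ and $(\xi_k,u_N)$ it also contains the functions $a+\frac12W_k$ with $a$ in the inner support. Give these functions their inner multipliers, and subtract half their sum from the multiplier of $W_k$. That multiplier remains positive by Lemma 3.1(b). The gradients form a block triangular system and are independent. This proves (P2).

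To verify (P1), consider the three cases in Lemma 3.1(b).

- If $W\le-H$, the functions attached to $W$ are at most $G-H/2<0$.
- If $W$ is the outer entering function, they are at most $G+W/2<W$.
- If $W$ is in the outer support, they take the values of the inner functions.

At $(\zeta_k,u_t)$ with $t<N$, the inner maximum is at least $2$ and the outer maximum is at most $1$. So the unique maximizer is the inner entering function attached to $W_k$. At $u_N$ all inner functions are nonpositive. Hence at every other point before the last, the unique maximizer is the outer entering function. The maximum is zero at $(\zeta_*,0)$ and negative at $(2\zeta_*,0)$. The inclusions between successive supports follow from the construction, and (P1) is proved.

We turn to (P3). Outer functions leave the support only on arrival at a new stage or at the last point. By Lemma 3.1(c), they are negative throughout that stage, which has $N+1>M$ points, or at that last point. All functions attached to $W_k$ are negative throughout stage $k+1$, or at the last point if $k=K$.

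It remains to consider an attached function that leaves during stage $k$. By (P3) for the inner path, it is negative at the next $M$ points or until the stage ends. In the latter case it has the same negative value at $(\xi_k,u_N)$, if $k<K$, and the preceding paragraph covers the remaining points. Thus (P3) holds.

Before the last point, the maximum lies in $[\frac12,8H]$. The multipliers sum to at most $17$, and the last point has norm $4$. Multiply all values by $4$ and shrink the space by the factor $\frac14$. This gives (P4) with the stated height and slope. ∎

We can now prove the lower bound.

**Theorem 3.1** *For all integers $k,M\ge1$ there are positive constants $c$ and $\Lambda$ with the following property. Let $n\ge3k+1$, and let $L,\mu,\rho>0$ satisfy $L^2/(\mu\rho)\ge\Lambda$. Then there are a convex $L$-Lipschitz function $f$ on $\Re^n$, a point $x$, and an integer*

$$N\ge c\,\Big(\frac{L^2}{\mu\rho}\Big)^{1-(2/3)^k}$$

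*such that:*

*(a) $f$ has a unique minimizer and satisfies (2.12) with $x_0=x$ and $\nu=\mu/2$;*

*(b) all admissible rules of patience $M$ generate the same points $y_0,\ldots,y_N$, and at these points $f$ is differentiable and $f(y_j)\ge\min f+2\rho$;*

*(c) for $1\le j\le N$ we have $e_j>\rho$, and neither (1.5) nor (1.6) holds, for any $\sigma\in(0,1)$.*

**Proof:** On $\Re$, take the points $z_t=1-2^{-t}$, $0\le t\le M$. For $t<M$, let $a_t$ be the tangent to $4^M(1-z)^2$ at $z_t$, and let $S_{t+1}=\{a_t\}$. Each $a_t$ is decreasing and vanishes at $z_{t+1}$. The values $a_t(z_t)$ lie in $[4,4^M]$, and the multipliers are at most $\frac18$. Dilating by $1/z_M\le2$ gives an $M$-chain of length $M$.

Let $K\ge K_0$. Apply Lemma 3.2 $k$ times, using the parameter $\lceil K^{(3/2)^{i-1}}\rceil$ the $i$th time. The heights do not depend on $K$. By induction, the slope after $i$ applications is at most $K^{(3/2)^i}$ times a constant depending on $i$ and $M$. Adding zero coordinates if necessary, we obtain an $M$-chain in $\Re^n$ with

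$$\Gamma\le C_{k,M}K^{(3/2)^k},\qquad N\ge\prod_{i=1}^kK^{(3/2)^{i-1}}=K^{2(3/2)^k-2}.\tag{3.4}$$

By (P2), $z_t$ is the point of least norm in $\{z\mid a(z)\le0,\ a\in S_t\}$. This set contains $z_N$, so $\|z_t\|\le1$.

We first take $\mu=1$ and $\rho=\frac12$. Put $x:=2z_N$ and

$$f(y):=\max\big\{x^Ty,\ \ x^Ty+4\phi(y),\ \ 3+\tfrac12\|y-z_N\|\big\}.$$

This function is convex and $(2+4\Gamma)$-Lipschitz. Its unique minimizer is $z_N$, where it equals $3$. At $x$ only the first term attains the maximum, so $f(x)=4$ and $\ell_0(y)=x^Ty$. If $f(y)\le4$, then $\|y-z_N\|\le2$, and hence $f(y)-3\ge\frac14\|y-z_N\|^2$. This proves (a).

At $z_t$ with $t<N$, the second term is at least $6$ and the others are at most $4$. By (P1), $f$ is differentiable there, and its cut is $\ell_0+4a_t$.

We claim that, for $0\le t\le N$, we have $y_{t+1}=z_t$ and the active cuts at this iteration are exactly $\ell_0$ and $\ell_0+4a$, $a\in S_t$. This is clear for $t=0$. Suppose it holds up to some $t<N$. By (P2),

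$$x-z_t=\Big(1-\tfrac14\sum_{a\in S_t}\lambda_a\Big)x+\sum_{a\in S_t}\tfrac14\lambda_a(x+4\nabla a).\tag{3.5}$$

All the weights are positive. They are the only possible multipliers, because these gradients are affinely independent and a new cut never duplicates one in the bundle. An admissible rule therefore keeps all the active cuts and adds $\ell_0+4a_t$.

Since the rule has patience $M$, every other retained cut is of the form $\ell_0+4a$ with $a\in S_u$ and $t-M<u\le t$. By (P3), each cut $\ell_0+4a$ of the new bundle with $a\notin S_{t+1}$ lies strictly below $\ell_0$ at $z_{t+1}$. Equation (3.5), with $t+1$ in place of $t$, is then the optimality condition for (1.3) at $z_{t+1}$. This proves the claim.

For $1\le j\le N$ we now have

$$f(y_j)\ge6>f(x),\qquad f(x)-f_j(y_j)=4-x^Tz_{j-1}\ge2,\qquad e_j\ge8.$$

These inequalities give (b) and (c).

For general $\mu$ and $\rho$, replace $f$ by $2\rho f(\sqrt{\mu/(2\rho)}\;\cdot)$ and $x$ by $\sqrt{2\rho/\mu}\,x$. The procedure commutes with this scaling, and (a)–(c) are preserved. The Lipschitz constant is at most

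$$\sqrt{2\mu\rho}\,\big(2+4C_{k,M}K^{(3/2)^k}\big).$$

Take the largest integer $K$ for which this is at most $L$. If $\Lambda$ is large enough, then $K\ge K_0$, and $K^{2(3/2)^k}$ is at least $L^2/(\mu\rho)$ times a positive constant depending on $k$ and $M$. The bound on $N$ follows from (3.4). ∎

**Remark.** By Lemma 3.1, the basic path is itself a 1-chain after rescaling. For subgradient selection, Theorem 3.1 therefore holds with $n\ge3k$. In particular, of the order of $\rho^{-1/3}$ iterations may be needed in $\Re^3$.

## 4 Concluding remarks

The choice of cuts to discard does not affect the convergence theory of the major iterations in [4], but it can change the cost of those iterations exponentially in $\log(1/\rho)$. Fix $n\ge4$ and $\sigma$, and consider the $L$-Lipschitz convex functions satisfying (2.12) with $\nu=\mu/2$. On this class the proximal bundle method makes polylogarithmically many oracle calls under the rule of Section 2. Under any admissible rule of fixed patience, its worst-case number of calls is at least of the order of a positive power of $1/\rho$. Bounded storage is not the cause, since the storage needed in Section 2 depends only on $n$.

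The estimates in [7, 8, 13] are independent of the dimension and polynomial in the reciprocal of the tolerance. Theorems 2.1 and 2.2 improve on them when $n$ is fixed and the tolerance is small, without the structural assumptions of [15, 16, 20]. The lower bound of [6] for Wolfe's minimum-norm-point method, which also discards inactive elements, grows with the dimension. In Theorem 3.1 the dimension is fixed and the bound grows with the accuracy.

Our upper bound is exponential in $n$, and it concerns the proximal procedure rather than the intrinsic difficulty of (1.1). Methods that query a center of a localization set, such as Vaidya's [19], converge linearly. Inequality (2.4), which bounds progress by multipliers times violations, has a counterpart in the analysis of Dantzig's pivoting rule by Kitahara and Mizuno [11]. We do not claim that the exponents $n+1$ and $1-(2/3)^k$ are best possible, and we do not know whether an admissible rule storing $O(n)$ cuts can have polylogarithmic complexity.
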